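# Feedback Lower Bounds for Asymmetrically Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric Decentralized Federated Learning (DFL) is motivated in part by hierarchies, where upper clients can send to lower clients but receive little or nothing back. Its convergence theory nevertheless assumes that all $n$ clients become strongly connected every $\mathcal B$ rounds. We determine how much feedback smooth non-convex problems need. Let $L$ be the smoothness, $\Delta$ the initial gap and $\sigma_g$ the heterogeneity. Suppose that information can return at most $R$ times from one constant fraction of the clients to another. We prove that the worst-case squared gradient norm after $T$ rounds is
$$\Omega\big(\min\{\sigma_g^2,\ L\Delta/(R+1)\}/\ln(R+2)\big).$$
This holds for every randomized protocol with $\ell$-bit messages, even with unlimited local computation, in dimension $d\ge C(R+1)^2\ln(nT\ell)$. Under the same dimension condition, two consequences follow. On a fixed digraph whose largest strongly connected component has $s$ clients, the optimal error floor is $\Theta((1-s/n)^2\sigma_g^2)$ when $L\Delta\ge\sigma_g^2$. Over $\mathcal B$-connected networks, the optimal worst-case error is $\min\{\sigma_g^2,\ L\Delta/(1+T/(n\mathcal B))\}$ up to one logarithm. The matching protocols use exact gradients and relay up to $n$ of them per message.

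## 1 Introduction

DFL replaces the server of federated learning by peer-to-peer communication. Li et al. (2023) argue that this communication should be allowed to be asymmetric, and one of their reasons is that some applications only permit traffic from upper-level to lower-level clients. Their algorithm, DFedSGPSM, combines Push-Sum with local steps, momentum and Sharpness-Aware Minimization (SAM). They give an $\mathcal O(1/\sqrt T)$ rate under bounded heterogeneity.

That rate requires $\mathcal B$-bounded strong connectivity, which excludes the motivating hierarchy. One could hope to remove the requirement. The bottom client may hear from everybody, and the losses are similar. With a strong enough local optimizer, each upper client might condense what matters about its loss and pass it down. If this fails, one could still hope that a few upward messages are enough.

We show that neither hope holds in the worst case. We give each client full knowledge of its loss and unlimited computation, and restrict only the message length. Our proof hides a pointer-chasing problem in losses whose gradients are close at every point. Every approximate stationary point reveals the end of the pointer chain, and finding that end requires repeated feedback.

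Our contributions are the following. The lower bounds all require the dimension condition in the abstract.

- **A lower bound for every time-varying digraph** (Theorem 1). It assumes no linear-span or zero-respecting structure. Even with a server, it raises the known heterogeneity term from $\sigma_g^2/T$ to $\sigma_g^2/\ln T$.
- **The error floor of hierarchies** (Corollary 1). On a fixed digraph with $L\Delta\ge\sigma_g^2$, the links between strongly connected components improve the floor by at most a constant factor.
- **The limit under the assumptions of Li et al.** (Corollary 2). We find the optimal exact-gradient error up to one logarithm. On the worst network, if $L\Delta\ge\sigma_g^2$ and $T\le n\mathcal BL\Delta/\sigma_g^2$, collaboration gains at most a logarithmic factor over training alone.

## 2 Related Work

**Decentralized learning on directed graphs.** Push-Sum optimization over time-varying digraphs was analyzed by Nedić & Olshevsky (2015) and Assran et al. (2019). Non-convex lower bounds are known for undirected networks (Lu & De Sa, 2021), time-varying networks (Huang & Yuan, 2022) and fixed strongly connected digraphs (Liang et al., 2023). They concern linear-span or zero-respecting methods, and they split the chain function of Carmon et al. (2020) among the clients. Pal (2026) proves lower bounds for a sequential aggregation protocol on one-way networks, where clients hold different features.

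**Communication complexity of optimization.** Tsitsiklis & Luo (1987) studied the number of bits needed for convex optimization. Arjevani & Shamir (2015) prove multi-round convex lower bounds under a structural restriction on the algorithm, and a single-round bound without it. Babichenko et al. (2019) prove communication lower bounds for finding a local optimum of a sum of two functions on a graph.

**Pointer chasing and tree embeddings.** We borrow two ideas. The first is the round lower bound for pointer chasing (Nisan & Wigderson, 1993; Klauck et al., 2007). Lemma 3 is a standard argument of this kind, included for completeness. The second is Bourgain's (1986) embedding of trees in Hilbert space, which weights each ancestor by the square root of its distance.

The closest result is due to Patel et al. (2022). With a server and no second-order similarity beyond smoothness, their communication term is $\Omega(\min\{\sigma_g^2,L\Delta\}/T)$, for distributed zero-respecting algorithms. It leaves open whether $T$ rounds can always reduce the error to $\mathcal O(\sigma_g^2/T)$. Theorem 1 rules this out and removes the zero-respecting restriction.

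## 3 Methodology

### 3.1 Notations and preliminary

There are $n\ge2$ clients and $T\ge1$ rounds. Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change between lines. A function is $L$-smooth if its gradient is $L$-Lipschitz. We use the standard fact that a nonnegative $L$-smooth function $S$ on $\mathbb R^d$ satisfies
$$\|\nabla S\|^2\le 2LS. \tag{1}$$

### 3.2 Problem setup

Client $i$ holds $f_i:\mathbb R^d\to\mathbb R$. The objective is $f=\frac1n\sum_i f_i$, with $f(0)-\inf f\le\Delta$. The *error* of an output $\hat{\mathbf x}$ is $\mathbb E\|\nabla f(\hat{\mathbf x})\|^2$.

### 3.3 Directed communication network

The digraphs $\mathcal G(0),\dots,\mathcal G(T-1)$ describe the available links. They contain all self-loops and are known to everyone. In round $t$, client $i$ sends one message, denoted $(i,t)$, to its out-neighbors. Selecting neighbors among the available links is a special case.

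The *predecessors* of $(i,t)$ are the messages $(j,t')$ with $t'<t$ and $j\to i$ in $\mathcal G(t')$. A message may depend on its predecessors, its sender's loss and shared randomness. For an integer $\ell\ge1$, we consider two classes.

- In an **$\ell$-bit protocol**, messages have $\ell$ bits. Clients know their own losses completely and have unlimited computation.
- In an **$\ell$-query protocol**, messages are unrestricted. Each client accesses its loss through at most $\ell$ value-and-gradient queries per round.

The output may be any function of the shared randomness, all $nT$ messages and the loss of one designated client. Thus DFedSGPSM with $K$ local steps is a $2K$-query protocol, and each of its averages $\bar{\mathbf x}^t$ is an admissible output.

A *causal chain* is a sequence of messages, each a predecessor of the next. Fix disjoint sets $\mathcal U,\mathcal V$ of clients, called the *sides*. List the senders along a chain and delete those in neither side. The **feedback number** $R(\mathcal U,\mathcal V)$ is the largest number of times that a member of $\mathcal V$ is immediately followed by a member of $\mathcal U$ in such a list. It is at most $T$, and it is zero if $\mathcal V$ cannot reach $\mathcal U$.

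### 3.4 The hard instance

**Pointers.** Take a complete $b$-ary tree of depth $D\ge3$, with $b\ge2$. Let $\mathcal T_k$ be its nodes at depth $k$, and let $u^-$ be the parent of $u$. Each internal node $u$ points to one child, $\operatorname{ptr}(u)$. The pointers from $\mathcal T_{k-1}$ to $\mathcal T_k$ form *level* $k$. Side $\mathcal V$ owns the odd levels and side $\mathcal U$ owns the even levels.

Following the pointers from the root gives the *true path* $v_0,\dots,v_D$. A side *refutes* a node if the path to that node disobeys one of the side's pointers. Neither side refutes a true node.

**Codewords.** Let $d_0=\lceil16D\ln b\rceil$. Give each non-root node a unit vector $\mathbf c_u\in\mathbb R^{d_0}$, so that distinct nodes of equal depth are at distance at least $1$. Such vectors exist by a union bound, since two normalized random sign vectors have inner product above $1/2$ with probability at most $e^{-d_0/8}\le b^{-2D}$.

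Let $\beta_u$ be a smooth radial bump about $\mathbf c_u$, with a fixed profile taking values in $[0,1]$. It equals $1$ up to radius $1/4$ and $0$ from radius $1/3$. For the root, set $\beta_{v_0}\equiv1$. Let $\psi$ be a smooth radial function with a fixed nondecreasing profile, such that $\psi(\mathbf z)=\|\mathbf z\|^2$ for $\|\mathbf z\|\le4$, $\psi$ is constant for $\|\mathbf z\|\ge5$, and $\psi\le25$.

**Clock.** Define
$$a(p)=\begin{cases}0,&p\le0,\\ p^2/2,&0\le p\le1,\\ p-1/2,&p\ge1,\end{cases}\qquad 
g(p)=\begin{cases}\sin^2\frac{\pi(p+1)}2,&-1\le p\le0,\\ 1,&0\le p\le1,\\ \sin^2\frac{\pi(2-p)}2,&1\le p\le2,\\0,&\text{otherwise.}\end{cases}$$
Let $A(p)=a(p)-D\,a((p-D-2)/D)$. Then $A=a$ on $(-\infty,D+2]$, $0\le A'\le1$ and $0\le A\le2D+2$.

The variable is $\mathbf x=(x_0,\mathbf y_1,\dots,\mathbf y_D)\in\mathbb R^{1+Dd_0}$. Put $\Lambda=\sqrt{\ln D}$ and
$$\tau=x_0/\Lambda,\quad a_k=A(\tau-k),\quad g_k=g(\tau-k),\quad r_k=\sqrt{1+a_k},\quad \mathbf z_k=\mathbf y_k/r_k .$$

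**Losses.** For $1\le k\le D$ and each side $Q$, define
$$\begin{aligned}
e_k&=1-\sum_{u\in\mathcal T_k}\beta_u(\mathbf z_k)\,(1-\|\mathbf z_k-\mathbf c_u\|^2)\,\beta_{u^-}(\mathbf z_{k-1}),\\
G_k&=\sum_{u\in\mathcal T_{k-1}}\beta_u(\mathbf z_{k-1})\,\psi(\mathbf z_k-\mathbf c_{\operatorname{ptr}(u)}),\\
w_k^Q&=\sum_{u\in\mathcal T_k\text{ refuted by }Q}\beta_u(\mathbf z_k),\qquad W^Q=\sum_k a_kw_k^Q .
\end{aligned}$$
Then $e_k,w_k^Q\in[0,1]$ and $G_k\in[0,25]$. For an absolute constant $\theta\in(0,1/2)$ fixed in Lemma 2, set
$$\begin{aligned}
P&=\theta\,a(D+2-\tau)+a(\tau-D-2)+\sum_k a_ke_k+\sum_k a(\|\mathbf y_k\|-2r_k),\\
H^Q&=\sqrt{1+W^Q}-1+\theta\sum_{k\text{ owned by }Q}g_kG_k,\\
\Phi&=P+H^{\mathcal U}+H^{\mathcal V}.
\end{aligned}$$
The function $P$ is independent of the pointers, and $H^Q$ depends only on those of $Q$. We call the last sum in $P$ the *confinement*.

The first term of $P$ drives the clock forward. Around time $k$, the owner of level $k$ uses $G_k$ to guide $\mathbf z_k$ to the next node. The terms $e_k$ penalize blocks that do not spell a path. If the blocks spell a path that became false $N$ levels ago, then $W^Q$ is of order $N^2$ for some side. Its square root pushes the clock backward with a force independent of $N$.

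## 4 Convergence Analysis

We number the assumptions as in Li et al. (2023). All proofs are in the Appendix.

**Assumption 1 ($\mathcal B$-bounded strong connectivity).** The union of any $\mathcal B$ consecutive graphs is strongly connected.

**Assumption 2 (Smoothness).** Every $f_i$ is $L$-smooth.

**Assumption 3 (Exact gradients).** The gradient noise is $\sigma_l=0$.

**Assumption 4 (Bounded heterogeneity).** $\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|\le\sigma_g$ for all $i$ and $\mathbf x$.

**Assumption 5 (Bounded gradient).** $\|\nabla f_i(\mathbf x)\|\le B$ for all $i$ and $\mathbf x$.

An *instance* satisfies Assumptions 2–5 and has initial gap at most $\Delta$, where $L,\Delta,\sigma_g>0$. Assumption 1 is used only where stated. Exact gradients satisfy every variance bound, so our lower bounds also apply when noise is allowed.

The proof faces three difficulties.

1. A chain function has a short description, which a client could simply send downstream. Our losses contain exponentially many decoy branches to prevent this.
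2. Assumption 4 must hold everywhere. Splitting $D$ links of unit slope between two sides normally gives heterogeneity of order $\sqrt D$.
3. No decoy may create an approximate stationary point, including a saddle.

**Theorem 1.** *Take any graph sequence and disjoint sets $\mathcal U,\mathcal V$ of $m\ge1$ clients each, with feedback number $R$. Suppose that*
$$d\ge C(R+1)^2\ln(nT\ell),\qquad B\ge(R+2)\sigma_g .$$
*For every $\ell$-bit or $\ell$-query protocol, there is an instance on which*
$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\ge\frac{c}{\ln(R+2)}\min\left\{\frac{m^2}{n^2}\sigma_g^2,\ \frac mn\cdot\frac{L\Delta}{R+1}\right\}.$$

The comparison bounds come from standard inexact gradient descent.

**Proposition 1.** *Let $\varepsilon>0$ and $\ell\ge Cnd\ln(2+dB/\varepsilon)$. There are $\ell$-bit protocols whose error on every instance is at most:*

- *(a) $\sigma_g^2+\varepsilon^2$, without communication;*
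- *(b) $\big(2(1-s/n)\sigma_g+\varepsilon\big)^2+2nL\Delta/T$, on a fixed digraph with a strongly connected component of size $s$;*
- *(c) $4L\Delta/(1+T/(n\mathcal B))+\varepsilon^2$, under Assumption 1.*

**Corollary 1 (Hierarchies).** *Suppose that the largest strongly connected component of $\bigcup_t\mathcal G(t)$ has $s<n$ clients. Let $L\Delta\ge\sigma_g^2$, $B\ge2\sigma_g$ and $d\ge C\ln(nT\ell)$. Every $\ell$-bit or $\ell$-query protocol has worst-case error at least*
$$c\,(1-s/n)^2\sigma_g^2 .$$

On a fixed digraph, this matches the floor in Proposition 1(b), whose protocol ignores every link outside one component.

**Corollary 2 (Rare feedback).** *Let $R_0=T/(n\mathcal B)$, $B\ge(6R_0+2)\sigma_g$ and $d\ge C(1+R_0)^2\ln(nT\ell)$. There is a network satisfying Assumption 1, with all links $i\to j$ for $i<j$ present in every round, on which every $\ell$-bit or $\ell$-query protocol has worst-case error at least*
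$$\frac{c}{\ln(2+R_0)}\min\left\{\sigma_g^2,\ \frac{L\Delta}{1+R_0}\right\}.$$

Parts (a) and (c) of Proposition 1 match this up to the logarithm and the rounding error $\varepsilon$.

**Remark 1.** Taking $\hat{\mathbf x}=\bar{\mathbf x}^t$ for a uniformly random $t$ gives the criterion of Li et al. (2023). Both corollaries therefore apply to DFedSGPSM with $\ell=2K$, for every learning rate, momentum coefficient and SAM radius. The number of local steps enters only through a logarithm in the required dimension.

**Remark 2.** The complete graph can simulate a server. With $m=\lfloor n/2\rfloor$ and $R\le T$, Theorem 1 gives $c\min\{\sigma_g^2,L\Delta/T\}/\ln(T+2)$, provided $d\ge CT^2\ln(nT\ell)$ and $B\ge(T+2)\sigma_g$. For $L\Delta\ge T\sigma_g^2$, this exceeds the communication term of Patel et al. (2022) by a factor of order $T/\ln T$.

**Remark 3.** The dimension condition in Corollary 1 cannot be dropped. A minimizer of $f+\varepsilon\|\cdot\|$ has norm at most $\Delta/\varepsilon$ and satisfies $\|\nabla f\|\le\varepsilon$. The ball of that radius has an $(\varepsilon/L)$-net with at most $(1+2L\Delta/\varepsilon^2)^d$ points. If all clients send their gradients on this net to accuracy $\varepsilon$, a client that hears from everyone finds a point with $\|\nabla f\|\le4\varepsilon$. So exponentially many bits in $d$ can replace feedback, and Corollary 1 shows that exponentially many are needed.

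## 5 Conclusion

For smooth non-convex losses in high dimension, similar data and unlimited local computation cannot replace feedback in the worst case. The floor of a fixed hierarchy is set by its largest strongly connected component, and a linear dependence on $n\mathcal B$ is unavoidable below that of training alone, up to a logarithm. We do not know whether the factor $\ln(R+2)$ can be removed.

## Appendix

Primes on $a_k,g_k,r_k$ denote derivatives in $\tau$. Call block $k$ *active* if $\tau-k>-1$. For an inactive block, $a_k=g_k=a_k'=g_k'=0$ and $r_k=1$.

Number the active blocks $i=0,1,\dots$, starting from the largest $k$. Block number $i$ has $\tau-k>i-1$, so $r_k^2\ge1+a(i-1)\ge(i+1)/2$. Hence
$$\sum_{k\text{ active}}r_k^{-2}\le2(1+\ln D)\le4\Lambda^2,\qquad \sum_k(r_k')^2\le\Lambda^2, \tag{2}$$
where the second bound uses $r_k'=a_k'/(2r_k)$.

**Lemma 1 (Regularity).** *There is an absolute constant $C_0$ such that $P,H^{\mathcal U},H^{\mathcal V}$ are nonnegative and $C_0$-smooth, $\|\nabla H^Q\|\le C_0$, and $\|\nabla P\|\le C_0D$. Moreover, $\Phi(0)\le D$.*

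*Proof.* Nonnegativity is immediate, and $\Phi(0)=\theta(D+3/2)\le D$. All three functions have locally Lipschitz gradients. For smoothness it thus suffices to bound second derivatives almost everywhere along each line.

Let dots denote derivatives in a unit direction $(h_0,\mathbf h_1,\dots,\mathbf h_D)$, so that $\dot\tau=h_0/\Lambda$. For active $k$, put
$$q_k=\|\mathbf h_{k-1}\|+\|\mathbf h_k\|+|\dot\tau|/r_k,$$
omitting the first term when $k=1$. By (2), $\sum_kq_k^2\le C$.

We have $A''=1$ on $(0,1)$, $A''=-1/D$ on $(D+2,2D+2)$, and $A''=0$ almost everywhere else. Therefore $|A''|\le C/(1+A)$, and
$$a_k\le r_k^2,\qquad|\dot a_k|\le r_kq_k,\qquad|\ddot a_k|\le Cq_k^2. \tag{3}$$
Direct differentiation gives
$$\dot{\mathbf z}_l=\frac{\mathbf h_l}{r_l}-\frac{\dot a_l\mathbf z_l}{2r_l^2},\qquad
\ddot{\mathbf z}_l=-\frac{\dot a_l\mathbf h_l}{r_l^3}+\left(\frac{3\dot a_l^2}{4r_l^4}-\frac{\ddot a_l}{2r_l^2}\right)\mathbf z_l .$$
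Let $l\in\{k-1,k\}$ and $\|\mathbf z_l\|\le6$. Since $r_l\ge r_k$, these vectors have norms at most $Cq_k/r_k$ and $Cq_k^2/r_k^2$, respectively.

Let $E$ be one of $e_k,G_k,w_k^Q$. Near any point, at most one summand in its definition is nonzero. So $E$ and its first two derivatives in $(\mathbf z_{k-1},\mathbf z_k)$ are bounded by $C$. Derivatives involving $\mathbf z_l$ vanish when $\|\mathbf z_l\|>6$. Consequently,
$$|\dot E|\le Cq_k/r_k,\qquad|\ddot E|\le Cq_k^2/r_k^2 .$$
Together with (3), this bounds the second derivative of $a_kE$ by $Cq_k^2$. Summing over $k$ shows that $W^Q$ and $\sum_ka_ke_k$ are $C$-smooth.

By (1), $\|\nabla W^Q\|^2\le CW^Q$. Hence $\sqrt{1+W^Q}$ has first and second derivatives bounded by $C$. The same holds for the sum of the terms $g_kG_k$, because at most three $g_k$ are nonzero. This proves the claims about $H^Q$.

Next, $|\dot r_k|\le|\dot\tau|/(2r_k)$ and $|\ddot r_k|\le C\dot\tau^2/r_k^2$, and both vanish almost everywhere for inactive blocks. The $k$-th confinement term is supported where $\|\mathbf y_k\|\ge2$. Its second derivative is therefore at most $C(\|\mathbf h_k\|^2+\dot r_k^2+|\ddot r_k|)$ in absolute value. These bounds sum to at most $C$ by (2). The two clock terms are $1$-smooth, so $P$ is $C$-smooth.

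Finally, $\sum_ka_ke_k\le D(2D+2)$, so its gradient has norm at most $CD$ by (1). Each of the other $D+2$ terms of $P$ has gradient norm at most $2$. ∎

**Lemma 2 (Stationary points reveal the leaf).** *There are absolute constants $\theta,c_0>0$ such that $\|\nabla\Phi(\mathbf x)\|\le c_0/\Lambda$ implies $\|\mathbf z_D-\mathbf c_{v_D}\|<1/4$.*

*Proof.* Let $C_1$ be the absolute constant in Step 4, which depends only on the profiles of $\beta$ and $\psi$. Choose $\zeta\in(0,1)$ so small that $\theta=\zeta^{3/2}$ satisfies
$$102\,\theta<\zeta/16,\qquad C_1\zeta^2\le\theta/8 .$$
Then choose $c_0\le\theta/16$ with $2c_0^2/\theta^2+18\sqrt{c_0}\le\theta/2$. Write $\gamma=\|\nabla\Phi(\mathbf x)\|\le c_0/\Lambda\le c_0$.

Express $\Phi$ in the coordinates $(\tau,\mathbf z)$ as $F(\tau,\mathbf z)=\Phi(\Lambda\tau,r_1\mathbf z_1,\dots,r_D\mathbf z_D)$. Then
$$\nabla_{\mathbf z_k}F=r_k\nabla_{\mathbf y_k}\Phi,\qquad 
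\partial_\tau F=\Lambda\,\partial_{x_0}\Phi+\sum_kr_k'\langle\mathbf z_k,\nabla_{\mathbf y_k}\Phi\rangle. \tag{4}$$

*Step 1: all blocks are bounded.* Suppose that $\|\mathbf z_k\|\ge3$. All bumps in $\mathbf z_k$ vanish nearby, so only $G_k$ and the confinement depend on $\mathbf y_k$. In the direction $\mathbf y_k/\|\mathbf y_k\|$, the confinement has derivative $1$. The derivative of $G_k$ is nonnegative, since $\langle\mathbf z_k-\mathbf c,\mathbf z_k\rangle>0$ for every unit vector $\mathbf c$. This gives $\gamma\ge1$, a contradiction.

Hence $\|\mathbf z_k\|<3$ for all $k$. By (2), (4) and Cauchy–Schwarz,
$$|\partial_\tau F|\le\sqrt{10}\,\Lambda\gamma\le\theta/4. \tag{5}$$

*Step 2: all backward forces are small.* At fixed $\mathbf z$,
$$\begin{aligned}
\partial_\tau F={}&-\theta a'(D+2-\tau)+\theta\sum_kg_k'G_k\\
&+a'(\tau-D-2)+\sum_ka_k'e_k+\sum_Q\frac{\sum_ka_k'w_k^Q}{2\sqrt{1+W^Q}}+\sum_k\partial_\tau\, a\big(r_k(\|\mathbf z_k\|-2)\big).
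\end{aligned} \tag{6}$$
At most two $g_k'$ are nonzero, and $|g'|\le2$. So the first line is at least $-101\theta$. Every term of the second line is nonnegative. By (5),
$$\text{the second line of (6) is less than }\zeta/16. \tag{7}$$
In particular $\tau<D+3$, and so $a_k=a(\tau-k)$ for all $k$.

*Step 3: mature blocks spell the true path.* Call block $k$ *mature* if $\tau-k\ge\zeta$. The mature blocks are $1,\dots,j$ for some $0\le j\le D$, and $\tau<j+3$.

A mature block has $a_k'\ge\zeta$, so (7) gives $e_k<1/16$. Thus some $u_k\in\mathcal T_k$ satisfies $\|\mathbf z_k-\mathbf c_{u_k}\|<1/4$ and $\beta_{u_k^-}(\mathbf z_{k-1})>0$. Codewords are at distance at least $1$, so $u_k^-=u_{k-1}$, where $u_0$ is the root.

Suppose that this path first leaves the true path at level $i\le j$. Let $Q$ own level $i$, and put $N=j-i+1$. Then $w_k^Q=0$ for $k<i$ and $w_k^Q=1$ for $i\le k\le j$. Also $a_k=0$ for $k>j+1$, and $a_k\le N+2$ for $k\ge i$. Hence
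$$\sum_ka_k'w_k^Q\ge N\zeta,\qquad 1+W^Q\le1+(N+1)(N+2)\le9N^2 .$$
Side $Q$ then contributes at least $\zeta/6$ to (6), contradicting (7). So $u_k=v_k$ for all $k\le j$.

If $j=D$, the lemma follows. Assume that $j<D$, which implies $\tau<D+1$. We derive a contradiction.

*Step 4: every block with $\tau>k$ is correct.* Put $\boldsymbol\xi_k=\mathbf z_k-\mathbf c_{v_k}$, so that $\|\boldsymbol\xi_k\|<4$. The confinement always has a nonnegative derivative along $\boldsymbol\xi_k$. Indeed, its gradient in $\mathbf z_k$ is a nonnegative multiple of $\mathbf z_k$ and vanishes for $\|\mathbf z_k\|\le2$.

The only case not covered by Step 3 is $k=j+1$ with $0<\tau-k<\zeta$. Here $g_k=1$, $r_k\le2$ and $G_k=\|\boldsymbol\xi_k\|^2$. Moreover $a_k\le\zeta^2/2$. If $k<D$, then also $a_{k+1}=0$ and $g_{k+1}\le3\zeta^2$.

So the terms other than $\theta G_k$ and the confinement have total $\mathbf z_k$-gradient of norm at most $C_1\zeta^2$. Differentiating along $\boldsymbol\xi_k$ and using (4) gives
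$$2\theta\|\boldsymbol\xi_k\|\le2\gamma+C_1\zeta^2\le\theta/4 .$$
Thus $\|\boldsymbol\xi_k\|<1/4$ whenever $\tau>k$.

*Step 5: the clock must advance.* By Step 4, the parent of every active block is the root or lies strictly inside the plateau of its true bump. At the given $\tau$, and for all nearby $\mathbf z$, we therefore have $W^Q=0$ and
$$F=\text{constant}+\sum_{k\text{ active}}(a_k+\theta g_k)\|\boldsymbol\xi_k\|^2+\text{confinement}.$$
Differentiating along $\boldsymbol\xi_k$ gives
$$2(a_k+\theta g_k)\|\boldsymbol\xi_k\|\le r_k\|\nabla_{\mathbf y_k}\Phi\|. \tag{8}$$
In (6), every product $a_k'w_k^Q$ now vanishes. So do the confinement terms, because each block has $r_k'=0$ or $\|\mathbf z_k\|<2$. Hence
$$\partial_\tau F=-\theta+\sum_{k\text{ active}}(a_k'+\theta g_k')\|\boldsymbol\xi_k\|^2. \tag{9}$$

For $\tau-k\ge0$ we have $2(a_k+\theta g_k)\ge\theta r_k$. This follows from $g_k=1$ and $r_k\le2$ when $\tau-k\le1$, and from $r_k\le3a_k$ otherwise. By (8), $\|\boldsymbol\xi_k\|\le\|\nabla_{\mathbf y_k}\Phi\|/\theta$. These blocks together contribute at most $2\gamma^2/\theta^2$ to (9).

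At most one block has $-1<\tau-k<0$. For this block, $a_k=a_k'=0$ and $r_k=1$, so $\theta g_k\|\boldsymbol\xi_k\|\le\gamma/2$. Since $|g'|\le\pi\sqrt g$, its contribution is at most
$$\pi\sqrt\theta\,\sqrt{\theta g_k\|\boldsymbol\xi_k\|}\;\|\boldsymbol\xi_k\|^{3/2}\le18\sqrt\gamma .$$
By the choice of $c_0$, (9) gives $\partial_\tau F\le-\theta/2$. This contradicts (5). ∎

**Lemma 3 (Pointer chasing).** *Let the pointers be independent and uniform. Two deterministic players hold the pointers of $\mathcal U$ and $\mathcal V$. Starting with $\mathcal U$, they alternately send $D-1$ messages of fixed lengths, with total length at most $M$, where $M\ge1$. If $b\ge16D^2M$, then any function of the messages and one fixed player's input equals $v_D$ with probability at most $1/2$.*

*Proof.* Let $Y_k$ be the entire input of $\mathcal V$ for odd $k$, and of $\mathcal U$ for even $k$. Message $\mu_k$ is a function of $Y_{k+1}$ and the earlier messages. Let $\mu_D$ be empty, and put $Z_k=(\mu_1,\dots,\mu_k,v_{k-1})$.

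Each event $\{Z_k=z\}$ is the intersection of a condition on one input with a condition on the other. So the two inputs are independent given $Z_k$.

Let $\epsilon_k$ be the expected total variation distance between the law of $v_k$ given $Z_k$ and the uniform law on the children of $v_{k-1}$. Then $\epsilon_1=0$.

Fix $k<D$. For a child $u$ of $v_{k-1}$, let $\delta_u$ be the total variation distance from uniform of $\operatorname{ptr}(u)$ given $Z_k$. Given $Z_k$, the pair $(\mu_{k+1},v_k)$ is a function of $Y_k$. Revealing it therefore leaves the law of $Y_{k+1}$ unchanged, and
$$\epsilon_{k+1}=\mathbb E\,\delta_{v_k}\le\epsilon_k+\mathbb E\,\frac1b\sum_u\delta_u .$$
Given $v_{k-1}$, these $b$ pointers are independent and uniform. The messages reduce their joint entropy by at most $M\ln2$. By subadditivity of entropy, the sum of their individual entropy deficits is also at most $M\ln2$. Pinsker's and Jensen's inequalities give $\mathbb E\frac1b\sum_u\delta_u\le\sqrt{M/b}$. Hence $\epsilon_k\le D\sqrt{M/b}\le1/4$ for all $k\le D$.

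Choose $k\in\{D-1,D\}$ so that the guess uses the input $Y_{k+1}$. All messages are contained in $Z_k$, so the guess and $v_k$ are independent given $Z_k$. A correct guess of $v_D$ identifies $v_k$. Its probability is thus at most $1/b+\epsilon_k\le1/2$. ∎

**Lemma 4 (Simulation).** *Suppose that one player knows the losses of $\mathcal U$, another knows those of $\mathcal V$, and both know all remaining losses. They can reproduce all messages of a deterministic $\ell$-bit protocol using $2R+2$ alternating messages of fixed lengths, starting with $\mathcal U$, with total length $nT\ell$.*

*Proof.* Assign a *phase* to each network message in chronological order. It is the least positive integer that is at least the phase of every predecessor, is odd if the sender lies in $\mathcal U$, and is even if the sender lies in $\mathcal V$. Phases depend only on the graphs and the sides.

From any message, trace back predecessors of maximal phase. Along the resulting chain, the phase rises from $1$ in steps of at most one. It rises to an even value only at a sender in $\mathcal V$, and to an odd value only at a sender in $\mathcal U$. Reaching phase $p$ therefore requires $\lfloor(p-1)/2\rfloor$ returns from $\mathcal V$ to $\mathcal U$. So $p\le2R+2$.

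In turn $p$, the player of that parity computes the messages of phase $p$ in chronological order and sends them all. This is possible because the player knows their senders' losses, and their predecessors have phase at most $p$. ∎

**Proof of Theorem 1.** Let $D=2R+3$, $N=DnT\ell\ge6$ and $b=N^8$. Since $R\le T$, we have $1+Dd_0\le C(R+1)^2\ln(nT\ell)$. Any further coordinates are left unused. Set
$$\kappa=\frac{Lm}{2C_0n},\qquad\lambda^2=\min\left\{\frac{\sigma_g^2}{L^2},\frac{\Delta}{\kappa D}\right\},$$
$$f_i(\mathbf x)=\kappa\lambda^2\Big(P+\frac nm\mathbf 1_{i\in\mathcal U}H^{\mathcal U}+\frac nm\mathbf 1_{i\in\mathcal V}H^{\mathcal V}\Big)(\mathbf x/\lambda).$$
Then $f(\mathbf x)=\kappa\lambda^2\Phi(\mathbf x/\lambda)$. Lemma 1 and $n/m\ge2$ show that this is an instance for every choice of pointers:

- the smoothness is at most $\kappa C_0(1+n/m)\le L$;
- the heterogeneity is at most $\kappa\lambda C_0(n/m+2)\le L\lambda\le\sigma_g$;
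- the gradients have norm at most $\kappa\lambda C_0(D+n/m)\le(D/4+1/2)\sigma_g\le B$;
- the initial gap is at most $\kappa\lambda^2D\le\Delta$.

Fix the shared randomness and draw the pointers uniformly. For an $\ell$-bit protocol, Lemma 4 gives a two-player protocol with $D-1$ messages and $M=nT\ell$.

An $\ell$-query protocol is first converted into a bit protocol. After rescaling by $\lambda$, a query point has at most one codeword at distance less than $1/2$ in each block. The answer is determined by the point and a *record*. For these nodes and the root, the record lists whether the client's side refutes the node, and the node's pointer if that side owns it. A record has at most $(D+1)(2+\log_2b)$ bits.

Replace each message by a table with one slot for each of the at most $nT\ell$ queries, filled with all records that the sender has produced or received. By induction on the round, this table determines the original message. Lemma 4 now applies with
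$$M\le n^2T^2\ell(D+1)(2+\log_2b).$$

In both cases, $16D^2M\le32N^3(2+8\log_2N)\le N^8=b$. Decode $\hat{\mathbf x}/\lambda$ as the leaf whose codeword is closest to its block $\mathbf z_D$. This rule does not depend on the pointers, so by Lemma 3 it fails with probability at least $1/2$. Whenever it fails, Lemma 2 gives
$$\|\nabla f(\hat{\mathbf x})\|^2>\frac{c_0^2\kappa^2\lambda^2}{\ln D}
=\frac{c_0^2}{\ln D}\min\left\{\frac{m^2\sigma_g^2}{4C_0^2n^2},\ \frac{mL\Delta}{2C_0nD}\right\}.$$
Averaging over the shared randomness shows that some fixed choice of pointers has expected error at least half of this. ∎

**Proof of Proposition 1.** Let $\mathbf x_0=0$ and $\mathbf x_{j+1}=\mathbf x_j-\mathbf g_j/L$, where $\|\mathbf g_j-\nabla f(\mathbf x_j)\|\le\omega$. Smoothness gives
$$f(\mathbf x_{j+1})\le f(\mathbf x_j)-\frac{\|\nabla f(\mathbf x_j)\|^2}{2L}+\frac{\omega^2}{2L}.$$
Run $J$ steps, and add one further step in the analysis only. A uniformly random iterate among $\mathbf x_0,\dots,\mathbf x_J$ then has error at most $2L\Delta/(J+1)+\omega^2$.

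(a) The designated client uses its own gradient. Then $\omega=\sigma_g$, and $J$ may be arbitrarily large.

(b) The clients of the component flood their gradients, rounded to accuracy $\varepsilon$, and average them. The assumed message length holds $n$ rounded gradients. One step takes at most $n$ rounds, so $J=\lfloor T/n\rfloor$ steps are possible. The vectors $\nabla f_i-\nabla f$ sum to zero over all clients, so we may take
$$\omega=\min\{1,(n-s)/s\}\,\sigma_g+\varepsilon\le2(1-s/n)\sigma_g+\varepsilon .$$

(c) All clients flood their rounded gradients. In each window of $\mathcal B$ rounds, every gradient reaches a new client unless all already have it. So $J=\lfloor T/(n\mathcal B)\rfloor$ steps are possible with $\omega=\varepsilon$, and $J+1\ge(1+T/(n\mathcal B))/2$. ∎

**Proof of Corollary 1.** List the clients component by component, in a topological order. Consider the component containing position $\lceil n/2\rceil$. Let $n_1$ clients precede it and $n_2$ follow it. Then $n_1,n_2\le n/2$ and $n_1+n_2\ge n-s$.

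Put $m=\max\{n_1,n_2\}\ge(n-s)/2$. Let $\mathcal U$ be the first $m$ clients and $\mathcal V$ the last $m$. These sets are disjoint and a component boundary separates them, so $R=0$. Since $L\Delta\ge\sigma_g^2$, the minimum in Theorem 1 equals $m^2\sigma_g^2/n^2$. ∎

**Proof of Corollary 2.** Keep all links $i\to j$ with $i\le j$ in every round. Add the links $i+1\to i$ in the rounds $t\equiv\mathcal B-1\pmod{\mathcal B}$. Assumption 1 holds.

Let $\mathcal U$ and $\mathcal V$ be the first and last $m=\lceil n/3\rceil$ clients. A return from $\mathcal V$ to $\mathcal U$ uses at least $n-2m+1\ge n/6$ upward links. A causal chain uses at most one link per round, and at most $T/\mathcal B$ rounds contain upward links. Hence $R\le6R_0$, and Theorem 1 gives the claim. ∎
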